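# Choosing many smoothing parameters by local search in functional linear mixed models

Claude

*Autonomous unpublished manuscript*

**Summary.** A smoothing spline fit of a functional linear model needs one smoothing parameter for each coefficient function. The restricted likelihood that is commonly used to choose them can have many local optima. We show that a logarithmic penalty makes all of them statistically harmless. The curves are taken to be random, in a correctly specified Gaussian or sub-Gaussian linear mixed model with $N$ error contrasts and $p$ variance parameters. These parameters are bounded by a known multiple $W$ of a known noise floor, and the design is arbitrary. If the penalty has strength of order $p\log(2NpW)$, then with high probability every stationary point gives a fit within squared distance $O\{p^2\log(2NpW)\}$ of the best linear unbiased predictor based on the true variances. A closed-form iteration finds a point with this guarantee in expected polynomial time. The strength required is sharp up to logarithmic factors: with a penalty that is weaker by such a factor, there are designs in which a local optimum is far worse than no smoothing. Consequences for individual coefficient functions are given, with known or estimated within-subject covariance.

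*Keywords*: Functional linear models; Local optima; Longitudinal data analysis; Restricted maximum likelihood; Smoothing parameter selection; Variance components

## 1. Introduction

In a longitudinal study, a response and $d$ covariates are recorded repeatedly on each subject. Their changing association is often described by the functional linear model

$$Y(t)=\mathbf X(t)^{\mathrm T}\beta(t)+\epsilon(t), \tag{1.1}$$

where $\epsilon(t)$ is correlated within subjects. The components of $\beta(t)$ may differ greatly in smoothness. The spline estimators of Hoover *et al.* (1998) and Brumback and Rice (1998) therefore give each component its own smoothing parameter.

Fan and Zhang (2000) identified the joint choice of these parameters as a main obstacle to the spline approach; their nested analysis of variance has 91 of them. Their two-step method avoids the joint search by smoothing raw least squares estimates one coefficient at a time. They put forward the joint problem as a challenge. This paper asks whether it can be solved quickly and reliably whatever the design.

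The standard approach treats the curves as random and the reciprocal smoothing parameters as variance components. These are estimated by restricted maximum likelihood (REML) (Patterson and Thompson, 1971; Wood, 2011). The criterion is not convex, and multiple local optima occur in practice (Henn and Hodges, 2014). Software can promise only an approximately stationary point.

Existing theory says little about such a point. The results of Jiang (1996) and Das *et al.* (2004) are asymptotic, with a fixed number of variance parameters and regularity conditions on the design. For Gaussian linear covariance models, Zwiernik *et al.* (2017) showed that suitably started hill climbing finds the global optimum with high probability. They need independent replicates numbering about 14 times the dimension, whereas a mixed model supplies a single vector.

Finite sample oracle inequalities are known for one smoothing parameter (Kneip, 1994; Bellec and Yang, 2019). For several parameters, the bounds of Feng and Simon (2019) concern a global minimizer of validation error. Ignatiadis and Lolas (2020) obtained an asymptotically optimal method for grouped ridge regression under a random design. We know of no earlier guarantee for all stationary points that covers arbitrary designs and a growing number of variance parameters.

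We obtain one for REML with a gamma or Wishart penalty. We assume a correctly specified Gaussian or sub-Gaussian mixed model, with $p$ variance parameters of known bounded range. If the strength of the penalty is at least a multiple of $p$ times a logarithm, every nearly stationary point gives a fit close to the oracle fit. The squared distance is of order $p^2$ times the same logarithm, in units of the noise variance. No condition is placed on the visit times, missingness, collinearity of the covariates or identifiability of the variances. We also construct designs showing that, up to logarithms, neither the strength nor the order $p^2$ can be reduced if this penalty is to make all local optima good.

Several ingredients are borrowed. The penalty is of the type that Li and Lahiri (2010) and Chung *et al.* (2013, 2015) used, with a small fixed strength, to avoid zero variance estimates. The iteration adapts the majorization algorithm of Zhou *et al.* (2019). Testing a first-order condition in the direction of the true parameter is familiar from Loh and Wainwright (2015). The new observation is that the random error in this condition grows only linearly in the factor by which the covariance is underestimated. A logarithmic penalty contributes a term that is linear in the same factor, and so can absorb it.

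Section 2 gives the model and the criterion, and Section 3 the main results. Section 4 applies them to coefficient functions. Section 5 shows how strong the penalty must be. Proofs are in Appendix A.

## 2. The model and the criterion

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $|\cdot|_F$ for the Frobenius norm. The symbol $\preceq$ denotes the ordering of symmetric matrices.

### 2.1. Mixed model form

Stack the observations from model (1.1) as $\mathbf Y=\mathbf X\beta+\epsilon$, where $\beta$ contains the coefficient functions at the $T$ distinct visit times. Each coefficient function is a fixed part, such as a straight line, plus a centred random curve. The covariance of this curve is an unknown multiple of a known kernel. The integrated Wiener kernel gives cubic splines.

The error is independent of $\beta$. Its covariance $\mathcal N(w)$ is a known positive definite matrix $\mathcal N_0$ plus variance components. These may include extra measurement error, and subject curves on a finite basis with an unstructured covariance matrix.

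Let the columns of $C$ be a basis of the contrasts that annihilate the fixed effects, scaled so that $C^{\mathrm T}\mathcal N_0C=I$. Then $y=C^{\mathrm T}\mathbf Y\in\mathbb R^N$ has mean zero and a covariance of the form

$$\Sigma(w)=I+\sum_{r=1}^{k}\sum_i Z_{ri}\,w_r\,Z_{ri}^{\mathrm T}. \tag{2.1}$$

The $Z_{ri}$ are known, and $w=\operatorname{diag}(w_1,\ldots,w_k)$ has positive semidefinite blocks of orders $q_1,\ldots,q_k$. Put

$$\nu=\sum_r q_r,\qquad p=\sum_r q_r(q_r+1)/2 .$$

Thus $p$ is the number of variance parameters and $\nu\leqslant p$, with equality when all blocks are scalar. Our theorems use only the form (2.1), so they also apply to other linear mixed models.

Let $w^*$ be the true value and $\Sigma_*=\Sigma(w^*)$. We impose two conditions.

(a) For each $r$, $\sum_iZ_{ri}Z_{ri}^{\mathrm T}\preceq I$. Also $0\preceq w^*\preceq WI$ for a known $W\geqslant1$.

(b) The vector $x=\Sigma_*^{-1/2}y$ has mean zero and covariance $I$. For some $\varsigma\geqslant2$, all symmetric $M$ and all $u>0$,

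$$P\{|x^{\mathrm T}Mx-\operatorname{tr}M|>\varsigma(|M|_F\,u^{1/2}+\|M\|u)\}\leqslant2e^{-u}.$$

The first part of condition (a) only fixes the scale of $w_r$. Condition (b) holds with $\varsigma=2$ for Gaussian data (Boucheron *et al.*, 2013, example 2.12). It also holds when $y$ is a linear function of independent standardized sub-Gaussian variables, with $\varsigma$ depending only on their sub-Gaussian norm. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Best linear unbiased predictors are computed from $s(w)=\Sigma(w)^{-1}y$. Put $s^*=s(w^*)$, and measure the distance from the oracle fit by

$$L(w)=\{s(w)-s^*\}^{\mathrm T}\Sigma_*\{s(w)-s^*\}. \tag{2.2}$$

The fitted signal is $y-s(w)$ and $\Sigma_*\succeq I$. Hence $L(w)$ bounds the squared distance between the fitted signals at $w$ and at $w^*$.

### 2.2. Penalized restricted likelihood

For $a>0$ and positive definite $w$, define

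$$\ell_a(w)=y^{\mathrm T}\Sigma(w)^{-1}y+\log\det\Sigma(w)+a\{\operatorname{tr}(w/W)-\log\det(w/W)-\nu\}. \tag{2.3}$$

The first two terms are the REML criterion. All three terms are non-negative.

Let $F_a(w)$ and $P_a(w)$ be the block diagonal matrices with blocks

$$w_r^{1/2}\Big(\sum_iZ_{ri}^{\mathrm T}\Sigma^{-1}Z_{ri}\Big)w_r^{1/2}+\frac{a\,w_r}{W},\qquad w_r^{1/2}\Big(\sum_iZ_{ri}^{\mathrm T}ss^{\mathrm T}Z_{ri}\Big)w_r^{1/2}+aI$$

respectively, where $\Sigma=\Sigma(w)$ and $s=s(w)$. For a scalar block, $F_0$ gives the effective degrees of freedom of the component and $P_0$ its fitted roughness penalty. Differentiation gives $w^{1/2}\nabla\ell_a(w)\,w^{1/2}=F_a-P_a$.

We call $w$ *nearly stationary* if

$$\|F_a(w)-P_a(w)\|\leqslant a/2. \tag{2.4}$$

This can be checked from the data. It includes every local minimum and every saddle point of $\ell_a$.

## 3. Local search

The main result says that it does not matter which nearly stationary point is found.

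**Theorem 1.** Suppose that conditions (a) and (b) hold. There are positive constants $C_0$ and $c_0$, depending only on $\varsigma$, with the following property. If

$$a\geqslant C_0\,p\log(2NpW), \tag{3.1}$$

then on an event $\mathcal E$ of probability at least $1-4e^{-c_0a}$, every nearly stationary $w$ satisfies

$$L(w)\leqslant6a\nu,\qquad \sum_{i=1}^N\min(\lambda_i^2,1)\leqslant44a\nu. \tag{3.2}$$

Here $\lambda_1,\ldots,\lambda_N$ are the eigenvalues of $\Sigma_*^{-1/2}\{\Sigma(w)-\Sigma_*\}\Sigma_*^{-1/2}$. Moreover, $E\{L(\hat w)\}\leqslant7a\nu$ for every estimator $\hat w$ that is nearly stationary almost surely.

The second bound in (3.2) shows that $\Sigma(w)$ has small relative error in all but $O(a\nu)$ directions. The true variances may be zero, and different values of $w$ may give the same covariance.

To find a nearly stationary point, start from $w=WI$. While inequality (2.4) fails, replace $w$ by

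$$w^{1/2}Gw^{1/2},\qquad G=F_a^{-1/2}\big(F_a^{1/2}P_aF_a^{1/2}\big)^{1/2}F_a^{-1/2}. \tag{3.3}$$

For scalar blocks this multiplies each variance by $(P_a/F_a)^{1/2}$. A step needs one inversion of an $N\times N$ matrix, matrix products and square roots of the blocks.

**Theorem 2.** Put $\ell^\circ=\ell_a(WI)$. For every $y$ and every $a>0$, iteration (3.3) reaches a nearly stationary point after at most

$$64\,\ell^\circ(N+2a+2\ell^\circ)/a^2$$

updates. Under the conditions of theorem 1, the expected number of updates is $O(1+N^2/p^2)$.

Thus, with equality in (3.1), a single run from a fixed starting point gives $E\{L(\hat w)\}=O\{p\nu\log(2NpW)\}$ in expected polynomial time.

## 4. Applications to longitudinal data

Let $H$ be any fixed matrix, and let the target be $\theta=H\mathbf X\beta$. The main example is where $H\mathbf Y$ is the vector of raw estimates of Fan and Zhang (2000) for one coefficient. In that case $\theta$ is that coefficient function at the visit times. The spline estimate of $\theta$ is

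$$\hat\theta(w)=H\{\mathbf Y-\mathcal N(w)\,C\,s(w)\}.$$

Write $\mathcal N_*=\mathcal N(w^*)$, and let $V=H\mathcal N_*H^{\mathrm T}$ be the error covariance of the raw estimates.

When the error covariance is unknown, let $\mathcal S$ be the linear span of the differences $\mathcal N(w)-\mathcal N(w')$, and let $q$ be its dimension. Let the columns of $C_1$ be a basis of the orthogonal complement of the range of $\mathbf X$, with $C_1^{\mathrm T}\mathcal N_*C_1=I$. Define

$$\mathcal I=\inf_{0\neq E\in\mathcal S}\frac{|C_1^{\mathrm T}EC_1|_F^2}{\|\mathcal N_*^{-1/2}E\,\mathcal N_*^{-1/2}\|^2}.$$

This measures the information about the error covariance in the residuals of the raw regressions. For independent errors with unknown common variance, $q=1$ and $\mathcal I$ is the residual degrees of freedom.

**Corollary 1.** Assume the conditions of theorem 1, and let $\hat w$ be nearly stationary.

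(i) If the error covariance is known, then $E|\hat\theta(\hat w)-\hat\theta(w^*)|^2\leqslant7a\nu\|V\|$. If also the curves and errors are Gaussian, then

$$E|\hat\theta(\hat w)-\theta|^2\leqslant E|\hat\theta(w^*)-\theta|^2+7a\nu\|V\|. \tag{4.1}$$

(ii) If the error covariance is estimated and $\mathcal I>44a\nu$, then

$$\big[E\{|\hat\theta(\hat w)-\hat\theta(w^*)|^2\,\mathbf 1_{\mathcal E}\}\big]^{1/2}\leqslant2(6a\nu\|V\|)^{1/2}+q\,(44a\nu\operatorname{tr}V/\mathcal I)^{1/2}.$$

The same $\hat w$ serves for every $H$. For example, suppose that the errors are independent with known variance, that there is one smoothing parameter per coefficient, and that the raw estimates have variance $O(1/n)$. Take equality in (3.1). In the Gaussian case, the expected average squared error of each coefficient function then exceeds its own oracle value by

$$O\{d^2\log(2NdW)/(nT)\}.$$

For fixed $d$, this is the parametric order up to a logarithm, however different the smoothness of the coefficients may be.

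## 5. Strength of the penalty

Some penalty is needed even with one smoothing parameter. Take $N=m+1$, Gaussian data with $w^*=8m$, and

$$\Sigma(w)=I+w\operatorname{diag}\{1,(8m)^{-1},\ldots,(8m)^{-1}\}.$$

The event that $y_1^2\leqslant\frac14$ and $m\leqslant\sum_{i>1}y_i^2\leqslant4m$ has probability of order $m^{-1/2}$. On this event the unpenalized criterion has derivative at least $\frac38$ at zero, so $w=0$ is a local minimum. At that point $|s(0)-s^*|^2\geqslant m/4$. The expected loss at the worst local minimum is therefore at least of order $N^{1/2}$.

With many parameters, a weak penalty can leave bad local minima with probability bounded away from zero.

**Theorem 3.** There is an $m_0$ such that the following holds for every integer $m\geqslant m_0$ and every $a$ with $20\leqslant a\leqslant2^{m/100}$. There is a Gaussian model of the form (2.1), satisfying condition (a) and having scalar blocks, with

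$$p=1+3\lceil2a\rceil m^2,\qquad N\leqslant2^{m/4},\qquad W=2^{11m},$$

in which, with probability at least $\frac12$, $\ell_a$ has a local minimum $w$ with

$$|s(w)-s^*|^2\geqslant2^{m/2}/200 .$$

The unsmoothed data have risk $N$, so this local minimum is far worse than no smoothing. In these models $\log(2NpW)$ is of order $m$. A penalty of order $p/\log^2(2NpW)$ can thus fail, whereas one of order $p\log(2NpW)$ always succeeds.

**Corollary 2.** There is a constant $c>0$ such that the following holds for all large $p$ and all $a\geqslant20$. Some Gaussian model with $p$ scalar blocks, satisfying condition (a) with $\log(NW)=O\{\log(ap)\}$, has with probability at least $\frac12$ a local minimum $w$ of $\ell_a$ with $|s(w)-s^*|^2\geqslant cp^2/\log^2p$.

*Remark 1.* The lower bounds concern the worst local minimum of criterion (2.3) over the class (2.1). They do not show that iteration (3.3) reaches such a point, that the examples can be realized with cubic spline kernels, or that order $p^2$ is necessary for all polynomial time estimators.

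*Remark 2.* The upper bounds average over random curves, and nothing is claimed for each fixed $\beta$. They are informative when the oracle risk, in units of the noise variance, is large compared with $a\nu$. The progesterone data of Fan and Zhang (2000), with 91 curves and about 2000 observations, are too small for that. We have not optimized the constants.

## Appendix A

### A.1. Preliminaries

For a given $w$, put

$$A=\Sigma_*^{-1/2}\Sigma(w)\Sigma_*^{-1/2},\qquad D=A^{-1}-I,\qquad \mu=\max(1,\|A^{-1}\|).$$

Since $\Sigma_*^{1/2}s(w)=A^{-1}x$ and $\Sigma_*^{1/2}s^*=x$, we have $L(w)=|Dx|^2$. Condition (a) gives

$$\Sigma(w)\preceq(1+\operatorname{tr}w)I,\qquad \|A^{-1}\|\leqslant\|\Sigma_*\|\leqslant2\nu W. \tag{A.1}$$

We shall also use

$$\operatorname{tr}F_0=\operatorname{tr}(I-\Sigma^{-1})\leqslant N,\qquad \operatorname{tr}P_0=s^{\mathrm T}(\Sigma-I)s\leqslant|y|^2. \tag{A.2}$$

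**Lemma 1.** Under condition (a), every nearly stationary $w$ satisfies

$$|Dx|^2+\tfrac12a(\mu-1)\leqslant\tfrac52a\nu+\operatorname{tr}D-x^{\mathrm T}Dx .$$

*Proof.* Let $\rho=w^{-1/2}w^*w^{-1/2}$. By the linearity of expression (2.1),

$$\operatorname{tr}\{(\rho-I)(F_0-P_0)\}=\operatorname{tr}\{\Sigma^{-1}(\Sigma_*-\Sigma)\}-s^{\mathrm T}(\Sigma_*-\Sigma)s=\operatorname{tr}D-x^{\mathrm T}Dx-|Dx|^2. \tag{A.3}$$

The last step uses $s^{\mathrm T}\Sigma_*s=x^{\mathrm T}A^{-2}x$, $s^{\mathrm T}\Sigma s=x^{\mathrm T}A^{-1}x$ and $A^{-2}-A^{-1}=D^2+D$.

Write $F_0-P_0=g-aw/W$, where $g=F_a-P_a+aI$. Inequality (2.4) gives $\frac12aI\preceq g\preceq\frac32aI$. As $\rho\succeq0$, the left-hand side of equation (A.3) is at least

$$\tfrac12a\operatorname{tr}\rho-\tfrac32a\nu-a\operatorname{tr}(w^*-w)/W\geqslant\tfrac12a\operatorname{tr}\rho-\tfrac52a\nu .$$

Finally, $w^*\preceq\|\rho\|w$ implies that $\Sigma_*\preceq\max(1,\|\rho\|)\Sigma(w)$. Hence $\mu\leqslant1+\operatorname{tr}\rho$. ∎

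The next lemma bounds the random term. It is essential that the bound is linear in $\mu$. Let $\psi(t)=\min(t^2,|t|)$, applied to symmetric matrices through their eigenvalues.

**Lemma 2.** Assume condition (b). Let $\mathcal A$ be a linear space of symmetric matrices of dimension at most $p+1$. For $R\geqslant2$ and $u\geqslant1$, put

$$v=u+(p+1)\log(1+16\varsigma R^4Nu).$$

With probability at least $1-4e^{-u}$, we have $|x|^2\leqslant3\varsigma Nu$ and, for all $A\in\mathcal A$ with $R^{-1}I\preceq A\preceq RI$,

$$\operatorname{tr}D-x^{\mathrm T}Dx\leqslant\tfrac12|Dx|^2-\tfrac14\operatorname{tr}\psi(D)+7\varsigma^2\mu v .$$

*Proof.* Define

$$\Phi(D)=x^{\mathrm T}Dx+\tfrac12|Dx|^2-\operatorname{tr}D-\tfrac14\operatorname{tr}\psi(D).$$

First fix $A$, and let $M=D+\frac12\psi(D)$. Since $\psi(t)\leqslant t^2$,

$$\Phi(D)\geqslant x^{\mathrm T}Mx-\operatorname{tr}M+\tfrac14\operatorname{tr}\psi(D).$$

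The eigenvalues $t$ of $D$ satisfy $|t|\leqslant\mu$, so $t^2\leqslant\mu\psi(t)$. Therefore $\|M\|\leqslant\frac32\mu$ and $|M|_F^2\leqslant\frac94\mu\operatorname{tr}\psi(D)$. By condition (b), with probability at least $1-2e^{-v}$,

$$\Phi(D)\geqslant\tfrac14\operatorname{tr}\psi(D)-\tfrac32\varsigma\{\mu v\operatorname{tr}\psi(D)\}^{1/2}-\tfrac32\varsigma\mu v\geqslant-3\varsigma^2\mu v. \tag{A.4}$$

Now let $\eta=(8\varsigma R^3Nu)^{-1}$. By comparison of volumes, the matrices $A$ under consideration contain an $\eta$-net in operator norm with at most $(1+2R/\eta)^{p+1}=e^{v-u}$ members. Inequality (A.4) holds at all of them with probability at least $1-2e^{-u}$. Condition (b) with $M=I$ gives $|x|^2\leqslant3\varsigma Nu$ with probability at least $1-2e^{-u}$.

If $\|A-A'\|\leqslant\eta$, then $\|D-D'\|\leqslant R^2\eta$ and $\mu'\leqslant2\mu$. Both $D$ and $D'$ have norm at most $R$, and $\psi$ has Lipschitz constant 2. Using Weyl's inequality for the eigenvalues, we obtain

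$$|\Phi(D)-\Phi(D')|\leqslant R^2\eta\{(1+R)|x|^2+\tfrac32N\}\leqslant2R^3\eta(|x|^2+N)\leqslant1 .$$

Thus $\Phi(D)\geqslant-6\varsigma^2\mu v-1\geqslant-7\varsigma^2\mu v$ for every such $A$. ∎

### A.2. Proofs

#### A.2.1. Proof of theorem 1

The matrices $A$ arising from expression (2.1) lie in a fixed linear space of dimension at most $p+1$. Apply lemma 2 to this space with $u=c_0a$ and $R=8\varsigma\nu W^2Nu$. Call the resulting event $\mathcal E$.

Since $p\log u\leqslant p\log p+u$, we have $v\leqslant c_1\{u+p\log(2NpW)\}$ for a constant $c_1\geqslant1$ depending only on $\varsigma$. Take $c_0=(56\varsigma^2c_1)^{-1}$. Take $C_0$ sufficiently large that (3.1) implies $u\geqslant\max\{1,p\log(2NpW)\}$. Then $a\geqslant1$ and $7\varsigma^2v\leqslant a/4$.

We check that lemma 2 covers every nearly stationary $w$. Taking the trace in (2.4) and using (A.2) gives

$$a\operatorname{tr}(w)/W\leqslant\tfrac32a\nu+|y|^2 .$$

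On $\mathcal E$, $|y|^2\leqslant2\nu W|x|^2\leqslant6\varsigma\nu WNu$. Hence $1+\operatorname{tr}w\leqslant R$, and (A.1) gives $R^{-1}I\preceq A\preceq RI$.

Lemmas 1 and 2 now yield

$$\tfrac12|Dx|^2+\tfrac14\operatorname{tr}\psi(D)+\tfrac14a(\mu-1)\leqslant\tfrac52a\nu+\tfrac14a\leqslant\tfrac{11}4a\nu .$$

Therefore $L(w)\leqslant6a\nu$ and $\operatorname{tr}\psi(D)\leqslant11a\nu$. For every $b>0$,

$$\min\{(b^{-1}-1)^2,1\}\leqslant4\psi(b-1).$$

Applying this to the eigenvalues $b$ of $A^{-1}$ proves the second bound in (3.2).

Outside $\mathcal E$, (A.1) gives $L(w)\leqslant(2\nu W)^2|x|^2$. Condition (b) implies that $E|x|^4=O(N^2)$. By the Cauchy–Schwarz inequality, the contribution of this event to $E\{L(\hat w)\}$ is $O(\nu^2W^2Ne^{-c_0a/2})$. This is at most 1 if $C_0$ is sufficiently large, and $1\leqslant a\nu$. ∎

#### A.2.2. Proof of theorem 2

Let $w'=w^{1/2}Gw^{1/2}$, and note that $GF_aG=P_a$. We use the variational formula

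$$y^{\mathrm T}\Sigma(w')^{-1}y=\min\Big\{|e|^2+\sum_{r,i}\xi_{ri}^{\mathrm T}(w_r')^{-1}\xi_{ri}\ :\ y=e+\sum_{r,i}Z_{ri}\xi_{ri}\Big\}.$$

The choice $e=s(w)$ and $\xi_{ri}=w_rZ_{ri}^{\mathrm T}s(w)$ is feasible. It shows that the first term of $\ell_a$ increases by at most $\operatorname{tr}\{P_0(G^{-1}-I)\}$.

By concavity, $\log\det\Sigma$ increases by at most $\operatorname{tr}\{F_0(G-I)\}$. Also $-\log\det G\leqslant\operatorname{tr}(G^{-1}-I)$. Adding these bounds,

$$\ell_a(w')-\ell_a(w)\leqslant\operatorname{tr}\{P_a(G^{-1}-I)\}+\operatorname{tr}\{F_a(G-I)\}=-|\Theta|_F^2,$$

where $\Theta=(G-I)F_a^{1/2}$.

Every iterate therefore satisfies $\ell_a(w)\leqslant\ell^\circ$. Since $t-\log t-1\geqslant t/2-1$, it follows that $a\|w\|/W\leqslant2a+2\ell^\circ$. By (A.2), $\|F_a\|\leqslant N+2a+2\ell^\circ$.

Next,

$$P_a-F_a=\Theta\Theta^{\mathrm T}+\Theta F_a^{1/2}+F_a^{1/2}\Theta^{\mathrm T}.$$

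If inequality (2.4) fails, then $|\Theta|_F^2+2|\Theta|_F\|F_a\|^{1/2}>a/2$. Hence

$$|\Theta|_F^2\geqslant\min\Big(\frac a4,\frac{a^2}{64\|F_a\|}\Big)\geqslant\frac{a^2}{64(N+2a+2\ell^\circ)} .$$

As $\ell_a\geqslant0$, the bound on the number of updates follows.

Finally, $\Sigma_*\preceq\Sigma(WI)\preceq2\nu WI$, so $\ell^\circ\leqslant|x|^2+N\log(2\nu W)$. Under (3.1), $E\{(\ell^\circ/a)^2\}=O(N^2/p^2)$. This gives the last assertion. ∎

#### A.2.3. Proof of corollary 1

Put $\hat{\mathcal N}=\mathcal N(\hat w)$ and $\delta=\|\mathcal N_*^{-1/2}(\hat{\mathcal N}-\mathcal N_*)\mathcal N_*^{-1/2}\|$. Then

$$\hat\theta(w^*)-\hat\theta(\hat w)=H\hat{\mathcal N}C\{s(\hat w)-s^*\}+H(\hat{\mathcal N}-\mathcal N_*)Cs^*. \tag{A.5}$$

Because $C^{\mathrm T}\mathcal N_*C\preceq\Sigma_*$, the first term has norm at most $(1+\delta)\{\|V\|L(\hat w)\}^{1/2}$.

In part (i), $\delta=0$ and the second term vanishes, so theorem 1 gives the first assertion. In the Gaussian case, $\hat\theta(w^*)-\theta=H\{\epsilon-E(\epsilon\mid y)\}$ has mean zero and is independent of $y$. Expression (A.5) is a function of $y$, and inequality (4.1) follows.

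For part (ii), the fixed effects lie in the range of $\mathbf X$, so $C_1=CJ$ for some matrix $J$. Since $C_1^{\mathrm T}\mathbf X=0$,

$$J^{\mathrm T}\Sigma(w)J=C_1^{\mathrm T}\mathcal N(w)C_1\quad\text{for all }w.$$

Thus $U=\Sigma_*^{1/2}J$ has orthonormal columns, and

$$C_1^{\mathrm T}(\hat{\mathcal N}-\mathcal N_*)C_1=U^{\mathrm T}(A-I)U,$$

where $A$ is evaluated at $\hat w$. Let $E_0=(\hat{\mathcal N}-\mathcal N_*)/\max(1,\delta)$. The singular values of $C_1^{\mathrm T}E_0C_1$ are at most 1, and are dominated in order by those of $A-I$. On $\mathcal E$, (3.2) therefore gives

$$\mathcal I\min(\delta,1)^2\leqslant|C_1^{\mathrm T}E_0C_1|_F^2\leqslant44a\nu .$$

Since $\mathcal I>44a\nu$, we obtain $\delta\leqslant(44a\nu/\mathcal I)^{1/2}<1$.

Give $\mathcal S$ the norm $\|\mathcal N_*^{-1/2}E\,\mathcal N_*^{-1/2}\|$. By Auerbach's lemma, it has a basis $E_1,\ldots,E_q$ of unit vectors whose coordinate functionals have norm 1. The coordinates of $\hat{\mathcal N}-\mathcal N_*$ are then at most $\delta$ in absolute value. Moreover $\operatorname{cov}(Cs^*)=C\Sigma_*^{-1}C^{\mathrm T}\preceq\mathcal N_*^{-1}$, so

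$$E|HE_lCs^*|^2\leqslant\operatorname{tr}(HE_l\,\mathcal N_*^{-1}E_lH^{\mathrm T})\leqslant\operatorname{tr}V .$$

Minkowski's inequality applied to expression (A.5) completes the proof. ∎

#### A.2.4. Proof of theorem 3

The construction contains many groups of three variances, each of which can rest in a low or a high state. One combination of states nearly interpolates the strong part of a real signal. The variance of that signal is then underestimated, and its weak part is smoothed away.

*The model.* Put

$$\tau=2^m,\quad S=\tau^{10},\quad W=\tau^{11},\quad J=\lceil2a\rceil,\quad n_1=\lceil3a/2\rceil,\quad n_2=\lceil\tau^{1/8}\rceil .$$

All limits are as $m\to\infty$, uniformly in $20\leqslant a\leqslant\tau^{1/100}$. Let $\mathcal D$ consist of the $m^2$ unit vectors $e_i$ and $(e_i\pm e_l)/\sqrt2$, $i<l$, in $\mathbb R^m$.

The variance parameters are $w_0$ and a triple $(u_{jc},v_{jc},z_{jc})$ for each $j\leqslant J$ and $c\in\mathcal D$. The data consist of the following independent Gaussian pieces.

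(i) A scalar $y_0$ has variance $1+w_0\tau^{-1/2}$.

(ii) For each $j\leqslant J$, a vector $y_j\in\mathbb R^m$ has covariance
$$\Sigma_j=(1+w_0)I+\tau^{-5}\sum_{c\in\mathcal D}z_{jc}\,cc^{\mathrm T}.$$

(iii) For each triple $(u,v,z)$ there are three groups of independent coordinates. The first has $n_1$ coordinates of variance $1+z$. The second has $n_2$ of variance $\sigma_1=1+u+v$. The third has $n_2$ of variance $\sigma_2=1+z+v$.

The true values are $w_0=\tau$, $v=S$ and $u=z=0$. Condition (a) holds, $p$ is as stated, and $N\leqslant\tau^{1/4}$ for large $m$.

Consider the event on which all the following hold:

- $\tau^{1/2}/100\leqslant y_0^2\leqslant\tau^{1/2}$;
- $\sum_{j\geqslant1}|y_j|^2\leqslant\tau^{1.1}$;
- for every triple, the first group has sum of squares at most $\tau$;
- for every triple, the mean squares $Y_1$ and $Y_2$ of the other two groups satisfy $|Y_i/S-1|\leqslant n_2^{-1/4}$.

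The probability of the first statement tends to $P(0.1\leqslant|Z|\leqslant1)>0.6$, where $Z$ is standard normal. The others hold with probability tending to 1, by the Markov and Chebyshev inequalities and a union bound. We work on this event.

*Choice of states.* The $2^m$ subset sums of the coordinates of $y_j$ lie in an interval of length at most $m^{1/2}|y_j|$. Two of them differ by at most $m^{1/2}|y_j|/(\tau-1)$. Hence there is a non-zero $\phi_j\in\{-1,0,1\}^m$ with

$$|\phi_j^{\mathrm T}y_j|\leqslant m^{1/2}|y_j|/(\tau-1).$$

Fix $i_0$ in the support of $\phi_j$. Call the following vectors of $\mathcal D$ *high* for $j$: the $e_i$ with $\phi_{ji}=0$ and, up to sign, the $(\phi_{ji_0}e_{i_0}-\phi_{ji}e_i)/\sqrt2$ for the other $i$ in the support. Call the remaining vectors *low*.

The high vectors are orthogonal to $\phi_j$. The non-zero eigenvalues of the Laplacian of a star graph are at least 1. It follows that $\sum_{\text{high}}cc^{\mathrm T}\succeq\Pi_j/2$, where $\Pi_j$ is the projection onto $\phi_j^\perp$.

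Minimize $\ell_a$ over the region

$$w_0\leqslant8,\qquad z_{jc}\geqslant S/10\ \text{ for high }c,\qquad z_{jc}\leqslant\tau\ \text{ for low }c. \tag{A.6}$$

A minimizer exists, because the penalty diverges as any variance tends to zero or infinity. We show that no constraint is active there.

Throughout the region, $\Sigma_j\succeq I+\tau^5\Pi_j/20$. For large $m$, therefore,

$$\sum_{j\geqslant1}y_j^{\mathrm T}\Sigma_j^{-1}y_j\leqslant\{m(\tau-1)^{-2}+20\tau^{-5}\}\tau^{1.1}\leqslant1. \tag{A.7}$$

The contribution of piece (ii) to $z_{jc}\,\partial\ell_a/\partial z_{jc}$ is

$$z_{jc}\tau^{-5}\{c^{\mathrm T}\Sigma_j^{-1}c-(c^{\mathrm T}\Sigma_j^{-1}y_j)^2\}.$$

By (A.7) and the Cauchy–Schwarz inequality, this lies in $[-1,1]$.

*The constraint on $w_0$.* Suppose that $w_0=8$. Only low vectors contribute to $\Sigma_j$ in the direction $\phi_j$, so

$$\phi_j^{\mathrm T}\Sigma_j\phi_j/|\phi_j|^2\leqslant9+m^2\tau^{-4}\leqslant10 .$$

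The entry of $F_0$ for $w_0$ is thus at least $8J/10\geqslant1.6a$. By (A.7), the entry of $P_0$ is at most $1+8\tau^{-1/2}y_0^2\leqslant9$. Hence $w_0\,\partial\ell_a/\partial w_0\geqslant0.6a-9>0$. Decreasing $w_0$ lowers $\ell_a$, which is a contradiction.

*The constraints on $z$.* Suppose that a constraint on some $z$ is active, so that $z=\tau$ or $z=S/10$. With $z$ fixed, the corresponding $(u,v)$ minimizes

$$n_2\{\chi(\sigma_1/Y_1)+\chi(\sigma_2/Y_2)\}+a\{\pi(u)+\pi(v)\},$$

where $\chi(t)=t^{-1}+\log t-1$ and $\pi(t)=t/W-\log(t/W)-1$. Both functions are non-negative. The choice $u=z$, $v=S-z$ gives the value $O(n_2^{1/2}+am)=o(n_2)$. At the minimizer, therefore,

$$\sigma_1=S\{1+o(1)\},\qquad\sigma_2=S\{1+o(1)\}.$$

If $z=\tau$ is a low constraint, then

$$z\frac{\partial\ell_a}{\partial z}\geqslant\frac{n_1\tau}{1+\tau}-\frac{\tau^2}{(1+\tau)^2}-\frac{n_2\tau Y_2}{\sigma_2^2}-1-a=n_1-a-2-o(1)>0 .$$

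Decreasing $z$ lowers $\ell_a$, which is a contradiction.

If $z=S/10$ is a high constraint, then $v=S\{0.9+o(1)\}$ and $u=S\{0.1+o(1)\}$. Move $(u,v,z)$ in the feasible direction $(1,-1,1)$, which leaves $\sigma_1$ and $\sigma_2$ unchanged. The directional derivative, multiplied by $z$, is at most

$$n_1+1+a\Big(-\frac zu+\frac zv-1+\frac zW\Big)\leqslant\frac32a+2-\frac{17}9a+o(a)<0 .$$

This is again a contradiction.

*The loss.* No constraint in (A.6) is active, so the minimizer is a local minimum of $\ell_a$. It has $w_0<8$. The coordinate $y_0$ alone gives, for large $m$,

$$|s(w)-s^*|^2\geqslant y_0^2\Big(\frac1{1+8\tau^{-1/2}}-\frac1{1+\tau^{1/2}}\Big)^2\geqslant\frac{\tau^{1/2}}{200}. \qquad∎$$

#### A.2.5. Proof of corollary 2

Put $m=\lceil100\log_2p\rceil$. If $a\leqslant p/(8m^2)$, the model of theorem 3 has at most $p$ parameters. Add components with $Z_{ri}=0$ to make the number exactly $p$; these do not affect the fit. The loss is then at least $p^{50}/200$.

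Otherwise take $W=1$, $w^*=0$ and $\Sigma(w)=I+\sum_{r=1}^pw_r\Pi_r$. Here the $\Pi_r$ are mutually orthogonal projections of rank $\lfloor a/2\rfloor$ with sum $I$. A minimum of $\ell_a$ exists. At this point $F_a=P_a$, which gives $aw_r\geqslant a-\lfloor a/2\rfloor$. So $w_r\geqslant\frac12$ for every $r$, and $|s(w)-s^*|^2\geqslant|y|^2/9$.

With probability at least $\frac12$, $|y|^2\geqslant N/2\geqslant ap/6$. Since $a>p/(8m^2)$, the assertion follows. ∎
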